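# Nonparametric Identification of IIR Nonlinear Systems Under Arbitrary Bounded Disturbances Independent of the Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a Lipschitz infinite impulse response (IIR) nonlinear system of known order can be identified from one record of length $N$ with neither structural information nor a noise model. The input is iid, and bounds on the signals and on the Lipschitz constant are known. The disturbance is any sequence that does not depend on the input. For fixed $m$, a sequence of $m$ linear programs predicts, at a polynomial rate, the effect of redrawing the last $m$ inputs. It also recovers the nonlinearity, up to a constant, on any region excited in $m$ steps. For sufficiently smooth systems, a second, computationally expensive estimator attains the rate $N^{-1/2+\varepsilon}$. Under exponential input-to-output stability with rate $\lambda$, the entire response to a new input is predicted with error $(\log N)^{-\log_2(1/\lambda)+o(1)}$. For an equiprobable binary input this exponent is minimax optimal, already among first order contractions.**

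***Index Terms*—Arbitrary noise, instrumental variables, minimax rates, nonlinear system identification.**

## I. Introduction

Every identification method rests on a description of the system and a description of the noise. For linear systems the second can largely be dispensed with. Instrumental variables tolerate noise of unknown color [11], and a random input permits identification under essentially arbitrary disturbances that are independent of it [3], [7], [8], [17]. Much less is known for nonlinear systems of unknown structure.

Work on such systems follows two main lines. The stochastic line assumes white noise. Bai, Tempo and Liu [2] proved convergence of the kernel estimate for exponentially input-to-output stable IIR systems with iid input and iid noise. Recursive estimates [20] and finite sample rates [21] followed. Whiteness is essential to these methods, because the regressor contains past outputs and hence past noise. The set membership line [13] assumes only a noise bound. It provides guaranteed error bounds, which in general do not tend to zero.

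Some recent results lie between the two. Kim, Fang and Lavaei [9] allow adversarial disturbances, even input dependent ones, if they occur sparsely in time. They use a finite basis and a finite memory, and leave a nonparametric treatment open. In [5], a stochastic description of correlated noise makes lagged observations valid instruments. Nonparametric instrumental regression [15] requires a completeness condition and leads to an ill-posed inverse problem.

In this paper we keep the system and the random input of [2], but remove every statistical assumption on the disturbance except its independence of the input. The disturbance may act at all times and need not be small. For Lipschitz systems with bounded signals, the results are the following.

- The effect of the last $m$ inputs is identified at a polynomial rate by linear programming. So is the nonlinearity, up to a constant, wherever it is excited in $m$ steps. No forgetting of initial conditions is needed (Theorem III.1).
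- Under exponential input-to-output stability, the whole response is identified at a logarithmic rate, with no excitation or density condition (Theorem III.2).
- For sufficiently smooth systems and fixed $m$, the rate is arbitrarily close to the parametric rate $N^{-1/2}$ (Theorem IV.1).
- For equiprobable binary inputs, the exponent of the logarithmic rate is exact (Theorem V.1). From order seven on, no nondegenerate iid input gives a worst case rate better than a power of $\log N$ (Theorem V.2).

Several ingredients have precedents. Reconstructing a disturbance and reusing it with another input is the usual way to compute counterfactuals; see [14]. Proceeding one lag at a time resembles the control function method for triangular models [16]. Our criteria are of the minimax moment [6] and minimum distance [19] types. Iterated maps between instrument values appear in the identifiability proofs of [4], [18]. Those works concern samples from a fixed distribution, whereas here there is one trajectory and the disturbance has no distribution.

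Section II contains the assumptions and two lemmas. The method and its convergence are presented in Section III, and smooth systems are treated in Section IV. Section V constructs the examples that give the lower bounds. Open questions are collected in Section VI.

## II. Preliminaries

We study the scalar system
$$y(k)=f(\phi(k))+v(k),\qquad k=1,\ldots,N, \tag{1}$$
$$\phi(k)=(y(k-1),\ldots,y(k-n),u(k-1),\ldots,u(k-n)),$$
of known order $n$. The record consists of the pairs $(\phi(k),y(k))$. Throughout, $|\cdot|$ is the maximum norm, and
$$\langle x\rangle=\frac1N\sum_{k=1}^N x(k),\qquad \|x\|=\big(\mathbf E\langle |x|^2\rangle\big)^{1/2}.$$
Positive constants $C,c$ may change from line to line and never depend on $N$ or $v$.

*Assumption II.1:*

1) The input is iid with values in $[-1,1]$, and an independent copy $u'$ of it can be generated. The copy is never applied to the system.
2) The sequence $v$ and the initial outputs are deterministic. For every input with values in $[-1,1]$, all outputs lie in $[-1,1]$.
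3) The function $f$ is $L$-Lipschitz on $[-1,1]^{2n}$ for a known $L\ge1$.

Any known bound on the signals reduces to 1 by scaling. A random disturbance independent of the input is covered by conditioning on it. Some restriction on the dependence between $v$ and $u$ is unavoidable, since $v(k)=h(\phi(k))$ would turn $f$ into $f+h$.

The kernel method fails under Assumption II.1. For instance, let $u$ be uniform and
$$y(k)=\tfrac12u(k-1)+\tfrac14(-1)^k .$$
If $y(k-1)>1/4$ then $v(k)=-1/4$, and if $y(k-1)<-1/4$ then $v(k)=1/4$. Local averaging therefore finds a dependence on $y(k-1)$ that is not there.

If the experiment could be repeated with the same disturbance, subtraction would remove $v$. Our approach is to reconstruct such a repetition from the single record.

Let $y'(k),\phi'(k)$ be the output and the regressor produced by $u'$, with the same disturbance and initial outputs. Let $y^j(k),\phi^j(k)$ be those produced when only $u(k-j),\ldots,u(k-1)$ are replaced by their primed copies. We call $y^j$ the *replay of depth $j$*, and set $y^j(k)=y(k)$ if $j\le0$ or $k\le0$. Then
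$$\phi^j(k)=\big(y^{j-1}(k-1),\ldots,y^{j-n}(k-n),u^j_1(k),\ldots,u^j_n(k)\big), \tag{2}$$
$$y^j(k)=y(k)+f(\phi^j(k))-f(\phi(k)), \tag{3}$$
where $u^j_i(k)$ is $u'(k-i)$ for $i\le j$ and $u(k-i)$ otherwise.

Let $\mathcal F_k$ be generated by $u(i),u'(i)$, $i\le k$. Two properties underlie the method.

- Given $\mathcal F_{k-j-1}$, the vectors $\phi(k)$ and $\phi^j(k)$ are independent and identically distributed.
- By (2), $\phi^j$ involves only replays of depth less than $j$.

The next assumption is in force only where it is cited.

*Assumption II.2:* There are $M<\infty$ and $0<\lambda<1$ such that, for all $k$ and $m\ge0$, any two inputs in $[-1,1]$ that agree at times $k-m,\ldots,k-1$ produce outputs at time $k$ differing by at most $M\lambda^m$.

This is the forgetting part of the exponential input-to-output stability of [2]. We require it only along the actual disturbance.

A constant can be moved between $f$ and $v$, so errors in $f$ are measured by
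$$\operatorname{osc}_\mu h=\iint|h(x)-h(\tilde x)|\,\mu(dx)\mu(d\tilde x),$$
where $\mu$ is a probability measure. This quantity dominates $\int|h-\int h\,d\mu|\,d\mu$. Let $\rho_k$ be the law of $\phi(k)$, and put
$$\Delta(g)=\langle\operatorname{osc}_{\rho_k}(f-g)\rangle .$$
We have $\Delta(g)=0$ exactly when every $(f-g)(\phi(k))$ is almost surely constant. Equivalently, $g$ and some deterministic disturbance almost surely produce the same record as (1). Thus $\Delta$ ignores only what cannot be identified.

For a given depth $m$, let $\pi_k$ be the conditional law of $\phi(k)$ given $\mathcal F_{k-m-1}$. We say that $\mu$ is *excited in $m$ steps*, with level $\kappa>0$, if almost surely $\pi_k\ge\kappa\mu$ for at least $\kappa N$ values of $k$. In that case
$$\operatorname{osc}_\mu h\le\kappa^{-3}\langle\operatorname{osc}_{\pi_k}h\rangle . \tag{4}$$

Reachability implies excitation. Suppose the input has a density bounded below on $[-1,1]$. Suppose also that, at a fixed positive fraction of the times and whatever the earlier inputs, the last $2n$ inputs can steer $\phi(k)$ to every point of a box $B$. The map from these inputs to $\phi(k)$ is $L^{2n}$-Lipschitz, so it enlarges volume by at most a fixed factor. Hence the uniform law on $B$ is excited in $2n$ steps, with a level independent of $N$.

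We use two classical facts.

- A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [12].
- On a cube in $\mathbb R^d$, a bounded set of Lipschitz functions with a common constant has a uniform $\eta$-net of logarithmic cardinality at most $C\eta^{-d}$. For a bounded subset of $C^\beta$, the bound is $C\eta^{-d/\beta}$ [10].

*Lemma II.1:* Let $1\le j\le N$. Let the variables $\xi_\theta(k)$ be $\mathcal F_{k-1}$-measurable and bounded by $b$, with $\mathbf E[\xi_\theta(k)\,|\,\mathcal F_{k-j-1}]=0$. Suppose that every $\xi_\theta$ is uniformly within $\eta$ of a member of a fixed subfamily of size at most $e^H$, where $H\ge1$. Then
$$\mathbf E\sup_\theta|\langle\xi_\theta\rangle|\le\eta+3b\sqrt{jH/N}.$$

*Proof:* Split the sum according to $k$ modulo $j$. Each of the $j$ parts is a sum of at most $2N/j$ martingale differences bounded by $b$. It is therefore sub-Gaussian with variance proxy $2b^2N/j$ [1]. Its expected maximum modulus over the subfamily is at most $2b\sqrt{(N/j)\log(2e^H)}$. Add the parts and divide by $N$. □

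*Lemma II.2:* Let $\mathcal H$ be a class of functions bounded by $b$ that has a uniform $\eta$-net of size at most $e^H$, where $H\ge1$. For $1\le m\le N$, every random $h\in\mathcal H$ satisfies
$$\mathbf E\langle\operatorname{osc}_{\pi_k}h\rangle\le\mathbf E\langle|h(\phi)-h(\phi^m)|\rangle+4\eta+6b\sqrt{mH/N}.$$

*Proof:* For fixed $h$, the conditional mean of $|h(\phi(k))-h(\phi^m(k))|$ given $\mathcal F_{k-m-1}$ is $\operatorname{osc}_{\pi_k}h$. Apply Lemma II.1 to the difference of these two quantities, indexed by $h\in\mathcal H$. □

## III. The Replay Method and Its Convergence Analysis

Let $\mathcal L_a$ be the set of $a$-Lipschitz functions on $[-1,1]^{2n}$ that vanish at the origin. Moving $f(0)$ into the disturbance, we may assume $f\in\mathcal L_L$. Then $|v(k)|\le 2L$.

Set $\hat y^j(k)=y(k)$ if $j\le0$ or $k\le0$. For $j=1,\ldots,m$, perform three steps.

1) Form $\hat\phi^j(k)$ as in (2), with $\hat y$ in place of $y$.
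2) Choose $\hat f_j\in\mathcal L_L$ to minimize
$$Q_j(g)=\max_{\psi\in\mathcal L_1}\big\langle[\psi(\phi)-\psi(\hat\phi^j)]\,[y-g(\phi)]\big\rangle . \tag{5}$$
3) Let $\hat y^j(k)$ be $y(k)+\hat f_j(\hat\phi^j(k))-\hat f_j(\phi(k))$, truncated to $[-1,1]$.

Only the values of $g$ and $\psi$ at $O(N)$ points enter (5). By the extension property, the constraints on these values are $O(N^2)$ linear inequalities. After the inner maximum is replaced by its dual, step 2 is a single linear program with $O(N^2)$ variables and constraints. Ties and extensions are resolved by any measurable rule.

*Theorem III.1:* Under Assumption II.1, for $1\le m\le N$,
$$\|\hat y^m-y^m\|+\mathbf E\langle\operatorname{osc}_{\pi_k}(f-\hat f_m)\rangle\le CL^2\left(\frac mN\right)^{\frac{2^{-m}}{2n+2}}, \tag{6}$$
where $C$ depends only on $n$. If $\mu$ is excited in $m$ steps with level $\kappa$, then $\mathbf E\operatorname{osc}_\mu(f-\hat f_m)$ is at most $\kappa^{-3}$ times the right side.

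*Proof:* Put $\epsilon=(m/N)^{1/(2n+2)}$ and fix $j\le m$. Let $Q_j^*$ be (5) with the true $\phi^j$ in place of $\hat\phi^j$. Since $|y-g(\phi)|\le2L$,
$$|Q_j(g)-Q_j^*(g)|\le2L\langle|\hat\phi^j-\phi^j|\rangle . \tag{7}$$

Write $h=f-g\in\mathcal L_{2L}$, so that $y-g(\phi)=v+h(\phi)$. We have the identity
$$[\psi(\phi)-\psi(\phi^j)][v+h(\phi)]=\tfrac12[\psi(\phi)-\psi(\phi^j)][h(\phi)-h(\phi^j)]+\xi_{\psi,h}, \tag{8}$$
where
$$\xi_{\psi,h}=[\psi(\phi)-\psi(\phi^j)]\left[v+\tfrac12h(\phi)+\tfrac12h(\phi^j)\right].$$
The variable $\xi_{\psi,h}(k)$ changes sign when $\phi(k)$ and $\phi^j(k)$ are exchanged. Its conditional mean given $\mathcal F_{k-j-1}$ is therefore zero, whatever the number $v(k)$ may be.

Moreover, $|\xi_{\psi,h}|\le8L$. An $\epsilon$-net of $\mathcal L_1$ and a $2L\epsilon$-net of $\mathcal L_{2L}$ approximate the family within $12L\epsilon$, with $H\le C\epsilon^{-2n}$. By Lemma II.1,
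$$Z_j=\sup_{\psi,h}|\langle\xi_{\psi,h}\rangle|\quad\text{satisfies}\quad\mathbf EZ_j\le CL\epsilon .$$

Let $h_j=f-\hat f_j$ and $d_j=h_j(\phi)-h_j(\phi^j)$. Taking $h=0$ in (8) gives $Q_j^*(f)\le Z_j$. Taking $h=h_j$ and $\psi=h_j/(2L)$ gives
$$Q_j^*(\hat f_j)\ge\frac{\langle d_j^2\rangle}{4L}-Z_j .$$
Since $Q_j(\hat f_j)\le Q_j(f)$, inequality (7) yields
$$\langle d_j^2\rangle\le8LZ_j+16L^2\langle|\hat\phi^j-\phi^j|\rangle .$$

Set $A_j=\|\hat\phi^j-\phi^j\|$ and $E_j=\|\hat y^j-y^j\|$. Taking expectations, we obtain, with $c_0$ depending only on $n$,
$$\|d_j\|\le4L\sqrt{c_0\epsilon+A_j}.$$
By (3), the error of $\hat y^j$ before truncation is
$$\hat f_j(\hat\phi^j)-\hat f_j(\phi^j)+d_j . \tag{9}$$
Truncation does not increase its modulus. Also, $A_j\le\min\{2,\sum_{i=1}^nE_{j-i}\}$ by (2). Therefore
$$\max\{E_j,\|d_j\|\}\le LA_j+\|d_j\|\le6L\Big(c_0\epsilon+\sum_{i=1}^nE_{j-i}\Big)^{1/2}. \tag{10}$$

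Let $C_1=36L^2(n+c_0)$. Recall that $E_i=0$ for $i\le0$, and suppose that $E_i\le C_1\epsilon^{2^{-i}}$ for $1\le i<j$. The bracket in (10) is then at most $C_1(n+c_0)\epsilon^{2^{1-j}}$, so
$$\max\{E_j,\|d_j\|\}\le C_1\epsilon^{2^{-j}}.$$
By induction this holds for $j=m$. Lemma II.2, with $\mathcal H=\mathcal L_{2L}$ and $\eta=2L\epsilon$, now gives (6). The last assertion follows from (4). □

Each additional lag costs one square root, so about $\log_2\log N$ lags can be resolved. Stability takes care of the remaining ones.

*Theorem III.2:* Let Assumptions II.1 and II.2 hold. Put
$$\gamma=\log_2(1/\lambda),\qquad m=\left\lfloor\log_2\frac{\log N}{(\log\log N)^2}\right\rfloor .$$
Then, for all large $N$,
$$\|\hat y^m-y'\|+\mathbf E\,\Delta(\hat f_m)\le C\left(\frac{(\log\log N)^2}{\log N}\right)^{\gamma}.$$
The constant and the threshold on $N$ depend only on $n,L,M,\lambda$. The method uses neither $M$ nor $\lambda$.

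*Proof:* For $m\ge n$, Assumption II.2 gives
$$|y^m(k)-y'(k)|\le M\lambda^m,\qquad|\phi^m(k)-\phi'(k)|\le M\lambda^{m-n}.$$
Given $u$, the vectors $\phi^m(k)$ and $\phi'(k)$ have laws $\pi_k$ and $\rho_k$. Hence, simultaneously for all $h\in\mathcal L_{2L}$,
$$\operatorname{osc}_{\rho_k}h\le\operatorname{osc}_{\pi_k}h+4LM\lambda^{m-n}.$$
The quantity to be bounded is thus at most $C\lambda^m$ plus the right side of (6). For the chosen $m$, the latter is at most $C\exp(-c(\log\log N)^2)$, while $\lambda^m=2^{-\gamma m}$ has the stated order. □

With a density condition like that of [2], we obtain the counterpart of its pointwise theorem.

*Corollary III.1:* In Theorem III.2, fix an infinite disturbance sequence. Suppose the laws $\rho_k$ have densities $q_k$ on $(-1,1)^{2n}$ with a common Lipschitz constant. If $x$ and $\tilde x$ lie in the same connected component of
$$\Omega=\{x\in(-1,1)^{2n}:\liminf_{N}\langle q_k(x)\rangle>0\},$$
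then $\hat f_m(x)-\hat f_m(\tilde x)\to f(x)-f(\tilde x)$ in probability.

*Proof:* Let $\liminf\langle q_k(x_0)\rangle=2\eta>0$. On a small open box $B$ about $x_0$, we have $q_k\ge(q_k(x_0)-\eta)_+$ for all $k$. In particular, $\Omega$ is open. With $h=f-\hat f_m$, Jensen's inequality gives, for large $N$,
$$\Delta(\hat f_m)\ge\frac{\eta^2}4\iint_{B\times B}|h(s)-h(\tilde s)|\,ds\,d\tilde s .$$
The integral therefore tends to zero in probability. Since $h$ is $2L$-Lipschitz, so does $\sup_Bh-\inf_Bh$. Finally, join $x$ to $\tilde x$ by finitely many overlapping boxes of this kind. □

## IV. Smooth Systems

For smooth $f$, the square roots can be almost entirely avoided by treating all lags at once.

Fix $m$ and an integer $\beta>m^2$. Let $\mathcal G$ be the set of $C^\beta$ functions on $\mathbb R^{2n}$ that are supported in $[-2,2]^{2n}$ and whose derivatives of orders $0,\ldots,\beta$ are bounded by $L$. In this section, constants may depend on $m,n,\beta,L$.

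For $k\ge m$, form the window $w(k)=(z,a,a',x)$, where

- $z$ lists $y(k-m-n+1),\ldots,y(k-m)$ and $u(k-m-n+1),\ldots,u(k-m-1)$;
- $a$ and $a'$ list $u$ and $u'$ at times $k-m,\ldots,k-1$;
- $x=(y(k-m+1),\ldots,y(k))$.

Terms with $k<m$ are omitted from averages over windows, which changes the errors below by $O(1/N)$.

Let $\Phi_i(z,a,x)$ select the regressor at time $k-m+i$. Of the coordinates of $x$, it involves only $x_1,\ldots,x_{i-1}$. For $g\in\mathcal G$ and arbitrary real windows, define $I_g(z,a,a',x)=(z,a',a,x')$ recursively by
$$x_i'-g(\Phi_i(z,a',x'))=x_i-g(\Phi_i(z,a,x)),\qquad i=1,\ldots,m. \tag{11}$$

This map has three properties.

1) Equation (11) is symmetric, so $I_g\circ I_g$ is the identity. Induction on $i$ gives $|I_gw-I_{\tilde g}\tilde w|\le C(|w-\tilde w|+\sup|g-\tilde g|)$.
2) $I_fw(k)$ is the window obtained by exchanging the two input segments. Like $w(k)$, it lies in the cube $\{|w|\le1\}$. The two have the same law given $\mathcal F_{k-m-1}$.
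3) A composition $S=I_g\circ I_{\tilde g}$ fixes $(z,a,a')$ and acts on $x$ by
$$(Sx)_i=x_i+H_i(x_1,\ldots,x_{i-1}). \tag{12}$$
The functions $H_i$ also depend on $(z,a,a')$. Their derivatives of orders $0,\ldots,\beta$ in all variables are bounded by $C$.

If a model $g$ passes the same symmetry tests as $f$, then $I_g\circ I_f$ nearly preserves the empirical distribution of the windows. Most of its orbits must then remain bounded for a long time. The next lemma shows that such orbits move slowly.

*Lemma IV.1:* Let $x(\tau)$ be an orbit of (12) with $|x(\tau)|\le2$ for $\tau=0,\ldots,R$, where $R\ge1$. Then
$$|x(1)-x(0)|\le CR^{-1+m^2/\beta}.$$

*Proof:* Put $R_i=R^{1-(i-1)m/\beta}$. It suffices to obtain the bound $C/R_m$, so we may assume $R_m\ge2\beta^m$. We claim that there are polynomials $\tilde x_i$, of degree at most $\beta^{i-1}$, such that for all integers $0\le\tau\le R_i$,
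$$|x_i(\tau)-\tilde x_i(\tau)|\le CR^{i-1-m},\qquad|x_i(\tau)-x_i(0)|\le C\tau/R_i . \tag{13}$$

The first inequality implies the second. Indeed, it makes $\tilde x_i$ bounded at the integers of $[0,R_i]$. Lagrange interpolation at integer nodes spaced $\lfloor R_i/\beta^{i-1}\rfloor$ apart then bounds its derivative by $C/R_i$ on that interval. Finally, $R^{i-1-m}\le1/R_i$.

For $i=1$ the claim holds because $x_1(\tau)$ is affine in $\tau$. Suppose it holds up to $i<m$. For $\tau\le R_{i+1}$, the coordinates $x_1,\ldots,x_i$ move by at most $CR^{-m/\beta}$. Let $\Pi$ be the Taylor polynomial of $H_{i+1}$ of degree $\beta-1$ at the initial point. For these $\tau$,
$$|H_{i+1}(x_1,\ldots,x_i)-\Pi(\tilde x_1,\ldots,\tilde x_i)|\le CR^{-m}+CR^{i-1-m}.$$
Summing over at most $R$ steps shows that $x_{i+1}$ is within $CR^{i-m}$ of a polynomial of degree at most $(\beta-1)\beta^{i-1}+1\le\beta^i$. This proves (13). The lemma is the case $\tau=1$. □

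We now define the estimate. Let $\chi(w)=\min\{1,(|w|-1)_+\}$, and let $\mathcal T$ consist of the functions
$$\Psi_{S,R}(w)=\max_{\tau=0,1,\ldots}\left[\chi(S^\tau w)-\frac\tau{2R}\right], \tag{14}$$
where $S=I_g\circ I_{\tilde g}$ with $g,\tilde g\in\mathcal G$, and $R\le\sqrt N$ is a power of two. These functions take values in $[0,1]$, and only $\tau\le2R$ matters in the maximum.

Put $\eta=N^{-(m+1)/2}$. Let $\hat f$ minimize
$$Q(g)=\sup_{\Psi\in\mathcal T}|\langle\Psi(I_gw)-\Psi(w)\rangle|$$
over a finite $\eta$-net of $\mathcal G$. Let $\hat y(k)$ be the last coordinate of $I_{\hat f}w(k)$, with $\hat y(k)=y(k)$ for $k<m$.

*Theorem IV.1:* Let parts 1 and 2 of Assumption II.1 hold, and let $f$ agree on $[-1,1]^{2n}$ with a member of $\mathcal G$. Then, for $N\ge m$,
$$\mathbf E\langle|\hat y-y^m|\rangle+\mathbf E\langle\operatorname{osc}_{\pi_k}(f-\hat f)\rangle\le CN^{-\frac12+\frac{m^2+(m+1)n}{2\beta}}.$$
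If $\mu$ is excited in $m$ steps with level $\kappa$, then $\mathbf E\operatorname{osc}_\mu(f-\hat f)$ is at most $\kappa^{-3}$ times the right side.

*Proof:* We may take $f\in\mathcal G$. Perturb $w$, $g$ and $\tilde g$ by at most $C\eta$, and let $\epsilon_i$ be the largest resulting change in the $i$th output coordinate of $S^\tau w$ for $\tau\le2R$. By (12),
$$\epsilon_i\le CR\Big(\eta+\sum_{l<i}\epsilon_l\Big),\qquad\text{so}\qquad\epsilon_i\le CR^m\eta\le CN^{-1/2}.$$
Consequently, the class
$$\mathcal T'=\mathcal T\cup\{\Psi\circ I_g:\Psi\in\mathcal T,\ g\in\mathcal G\}$$
has a $CN^{-1/2}$-net with $H\le CN^{(m+1)n/\beta}$. By property 2 and Lemma II.1,
$$Z=N^{-1/2}+\sup_{\Psi\in\mathcal T'}|\langle\Psi(I_fw)-\Psi(w)\rangle|$$
satisfies $\mathbf EZ\le CN^{-1/2+(m+1)n/(2\beta)}$. The same perturbation bound gives $Q(\hat f)\le Q(f)+CN^{-1/2}\le CZ$.

Take $S=I_{\hat f}\circ I_f$ and $\Psi=\Psi_{S,R}$. Then
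$$\langle\Psi(Sw)-\Psi(w)\rangle=\langle\Psi(I_{\hat f}I_fw)-\Psi(I_{\hat f}w)\rangle+\langle\Psi(I_{\hat f}w)-\Psi(w)\rangle\le CZ. \tag{15}$$

For $|w|\le1$ we have $\chi(w)=0$, and (14) gives $\Psi(w)=\big(\Psi(Sw)-\frac1{2R}\big)_+$. Every term on the left of (15) is therefore nonnegative, and it equals $1/(2R)$ when $\Psi(w)>0$. Hence the fraction of windows with $\Psi(w)>0$ is at most $CRZ$.

For any other window, $\chi(S^\tau w)\le1/2$ for all $\tau\le R$, so Lemma IV.1 applies. With $\nu=m^2/\beta$ and a suitable constant $C_2$, it follows that
$$\big\langle\mathbf 1\{|Sw-w|>C_2R^{\nu-1}\}\big\rangle\le CRZ .$$
Enlarging $C_2$, we also have $|Sw-w|\le C_2$ for all $w$. Summation over the dyadic values of $R$ yields
$$\langle|Sw-w|\rangle\le CN^{(\nu-1)/2}+C\sum_RR^\nu Z\le CN^{\nu/2}Z .$$

Since $I_{\hat f}\circ S=I_f$, property 1 gives $|I_{\hat f}w-I_fw|\le C|w-Sw|$. This bounds the error in the replayed output and in the replayed regressor. The identity (9), applied to $\hat f$, then bounds $|h(\phi)-h(\phi^m)|$ by $C|w-Sw|$, where $h=f-\hat f$. Lemma II.2, with an $N^{-1/2}$-net of $f-\mathcal G$, and inequality (4) finish the proof. □

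The exponent tends to $-1/2$ as $\beta\to\infty$. The rate $N^{-1/2}$ is the usual one even for the one-parameter model $y(k)=\theta u(k-1)+v(k)$ with regular iid noise.

## V. Examples and Lower Bounds

We now show that for Lipschitz systems the repeated square root is intrinsic. A *predictor* is any measurable function of the record and of $u'$.

The first example rests on the following lemma, which shows how strongly Lemma IV.1 fails without smoothness. A drift of order $D^{-2^J}$ in one coordinate produces steps of order $D^{-1}$ after $J$ stages, while the orbit remains bounded.

*Lemma V.1:* Let $J\ge1$, let $K\ge4J$ be even, and let $D$ be a positive multiple of $K$. Put $s_i=K^{-2}D^{-2^i}$. There exist an integer $T\ge8D^{2^J}$, sequences $x_0,\ldots,x_J:\{0,\ldots,T\}\to[-1,1]$, and $(1/K)$-Lipschitz functions $b_1,\ldots,b_J:\mathbb R\to[-1,1]$ such that, for $1\le\tau\le T$,
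$$x_J(\tau)-x_J(\tau-1)=s_J,\qquad x_{i-1}(\tau)-x_{i-1}(\tau-1)=b_i(x_i(\tau)). \tag{16}$$
Every increment of $x_i$ has modulus at most $s_i$. At least half of the increments of $x_0$ have modulus exactly $s_0$.

*Proof:* Set
$$r_i=KD^{2^i},\qquad p_i=Kr_i=1/s_i,\qquad W_i=p_i-2r_i .$$
Let $P_i$ be the following word of length $p_i$. It begins with the ramp $s_i(l-\frac12)/r_i$, $l=1,\ldots,r_i$. It continues with $W_i$ entries equal to $s_i$, and ends with the ramp reversed. Each ramp sums to $x_*=1/(2K)$, and the whole word sums to less than 1.

Call the concatenation $(P_i,-P_i)$ and its negative *$i$-excursions*. Each is the reversal of the other.

For $i\ge1$, the number $W_i=(K-2)r_i$ is a multiple of $2p_{i-1}$. Let $B_i$ be the word of length $W_i$ made of copies of $(P_{i-1},-P_{i-1})$. Define an even function $b_i$ as follows.

- At $x_*+ls_i$, $l=1,\ldots,W_i$, it equals the $l$th entry of $B_i$.
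- It vanishes on $[0,x_*+s_i/2]$ and on $[x_*+(W_i+\frac12)s_i,\infty)$.
- It is linear on the remaining intervals.

Adjacent entries of $B_i$ differ by at most $s_{i-1}/r_{i-1}$, and its end entries have half that modulus. The Lipschitz constant of $b_i$ is thus at most $s_{i-1}/(r_{i-1}s_i)=1/K$.

Consider a walk from 0 whose increments form an $i$-excursion. Its modulus reaches $x_*$ and then visits the points $x_*+ls_i$, $l=1,\ldots,W_i$, consecutively. Its next step is at least $s_i/2$, and takes it to where $b_i$ vanishes. On its return to 0, it visits the same points in reverse order.

Along this walk, $b_i$ therefore reads zeros, $B_i$, zeros, $B_i$ reversed, and zeros. This is a concatenation of zeros and $(i-1)$-excursions. The excursions occupy the fraction $W_i/p_i=1-2/K$ of the steps.

Take $T=W_J\ge8D^{2^J}$ and $x_J(\tau)=x_*+\tau s_J$. Define the other sequences by (16), starting from 0. The increments of $x_{J-1}$ form $B_J$. By downward induction, and since $b_i(0)=0$, the increments of every $x_i$ with $i<J$ consist of zeros and $i$-excursions. This gives the bounds on $x_i$ and on its increments. The number of increments of $x_0$ of modulus $s_0$ is $T(1-2/K)^J\ge T/2$. □

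Fix $0<\lambda<1$ and $0<V\le1/2$. Let $\mathcal S$ be the class of first order systems with $|y(0)|\le1$, $|v|\le V$, $|f|\le V$ and
$$|f(y,u)-f(\tilde y,\tilde u)|\le\lambda|y-\tilde y|+|u-\tilde u| .$$
These systems satisfy Assumptions II.1 and II.2 with $L=M=2$.

*Theorem V.1:* Suppose that $\operatorname{Prob}\{u\ge\frac12\}=\operatorname{Prob}\{u\le-\frac12\}=\frac12$, as for an equiprobable $\pm1$ input. Let $\gamma=\log_2(1/\lambda)$. For all large $N$, the following hold.

1) Every predictor satisfies
$$\sup_{\mathcal S}\mathbf E\langle|\hat y-y'|\rangle\ge c\,(\log N)^{-\gamma}(\log\log N)^{-4}.$$
2) The same bound holds for $\sup_{\mathcal S}\mathbf E\,\Delta(\hat f)$, for every estimator with values in $\mathcal L_{L'}$, where $L'$ is fixed.
3) For fixed $m\ge2$, every predictor satisfies
$$\sup_{\mathcal S}\mathbf E\langle|\hat y-y^m|\rangle\ge c_mN^{-2^{1-m}}.$$

*Proof:* Apply Lemma V.1, with $K$ the least even integer not below $\max\{4J,1/\lambda\}$. The values of $J$ and $D$ are chosen below and satisfy $D^{2^J}\ge N$, so that $T\ge8N$.

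*Two systems.* For $\ell>0$, put $\delta_0=0$ and
$$e_i=(\delta_{i-1}+\ell)/\lambda,\qquad\delta_i=e_i+2\ell,\qquad i=1,\ldots,J+1.$$
Then $\sum_i\delta_i\le C\ell\lambda^{-J}$. Take $\ell=c\lambda^J$, with $c$ small and depending only on $\lambda$ and $V$. We can then choose $c_0,\ldots,c_J$ so that the intervals
$$[-e_{J+1},e_{J+1}],\qquad[c_0-\ell,c_0+\ell],\qquad[c_i-\ell,\,c_i-\ell+2\delta_i]\quad(1\le i\le J)$$
are disjoint and lie in $[-V,V]$.

Let $\theta(u)$ be $u+\frac12$ truncated to $[0,1]$. For $\sigma\in\{0,1\}$, define
$$f_\sigma(y,u)=\begin{cases}(\delta_J+\sigma\ell s_J)\,\theta(u)\,(1-|y|/e_{J+1}),&|y|\le e_{J+1},\\[2pt]\delta_{i-1}+\sigma\ell\,b_i\big((y-c_i-\delta_i)/\ell\big),&|y-c_i-\delta_i|\le\ell,\ \ 1\le i\le J.\end{cases}$$
On each side of the $i$th interval in the second line, let $f_\sigma$ go linearly to zero over a length $e_i$. Let it vanish elsewhere. In particular, it vanishes on every $[c_i-\ell,c_i+\ell]$. All slopes in $y$ are at most $\lambda$, the slope in $u$ is at most 1, and $|f_\sigma|\le V$.

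*The disturbance.* Start from $y(0)=c_0$ and divide time into blocks of length $J+2$. Each block has a parameter $\tau\in\{0,\ldots,T-1\}$, and its disturbance values are
$$0,\quad c_J+\ell x_J(\tau),\quad\ldots,\quad c_0+\ell x_0(\tau).$$
Let $t$ and $t'$ be the values of $\theta(u)$ and $\theta(u')$ at the first time of the block. They are independent fair bits. By (16) and induction, system $\sigma$ outputs 0 at that time, followed by
$$c_i+t\delta_i+\ell x_i(\tau+\sigma t),\qquad i=J,\ldots,0. \tag{17}$$

*Coupling.* For system 1, draw the parameters $\tau^1$ of the blocks uniformly, independently of each other and of $(u,u')$. For system 0, use $\tau^0=\tau^1+t$ modulo $T$. These parameters are again iid uniform and independent of $(u,u')$. For each $\sigma$, the expected loss is therefore an average of risks over $\mathcal S$.

Let $G$ be the event that no block has $\tau^1=T-1$. Its probability is at least $1-N/T\ge7/8$. On $G$ the two records coincide, by (17).

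Fix a complete block and consider the event
$$G\cap\{t=0,\ t'=1\}\cap\{|x_0(\tau^1+1)-x_0(\tau^1)|=s_0\}. \tag{18}$$
It has probability at least $\frac14(\frac12-\frac18)=\frac3{32}$. On it, the predictor takes the same value under both systems. However, the two values of $y'$ at the end of the block differ by $\ell s_0$. Summing over the blocks gives, for $N\ge J+2$,
$$\sup_{\mathcal S}\mathbf E\langle|\hat y-y'|\rangle\ge\frac{c\,\ell s_0}{J}\ge\frac{c\,\lambda^J}{JK^2D}. \tag{19}$$

*Parts 1 and 3.* For part 1, take $J=\lceil\log_2\log N\rceil$ and $D=K$. For part 3, take $J=m-1$ and let $D$ be the least multiple of $K$ with $D^{2^J}\ge N$. At the end of each block $y^m=y'$, so (19) also applies to $y^m$.

*Part 2.* Use the parameters of part 1. Let $k$ be the last time of a block, and let $Y_\sigma^t$ denote (17) with $i=1$. Under $\rho_k$, the output coordinate equals $Y_\sigma^0$ or $Y_\sigma^1$ with equal probabilities, independently of the input coordinate. Let $\bar g(y)$ be the average of $\hat f(y,\cdot)$ under the input law. By Jensen's inequality,
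$$\operatorname{osc}_{\rho_k}(f_\sigma-\hat f)\ge\tfrac12\left|\bar g(Y_\sigma^1)-\bar g(Y_\sigma^0)-\sigma\ell\,b_1(x_1(\tau^\sigma+1))\right| .$$
On the event (18), the two systems share $\hat f$ and $\tau$. Moreover, $Y_0^0=Y_1^0$ and $|Y_1^1-Y_0^1|\le\ell s_1=\ell s_0/D$. The two oscillations thus add up to at least $\frac12\ell s_0(1-L'/D)$. Since $D\to\infty$, the bound (19) holds for $\Delta$ as well. □

First order systems are also systems of order $n$. For these inputs, any $n\ge1$ and any $L,M\ge2$, Theorems III.2 and V.1 therefore determine the minimax exponent:
$$\inf_{\hat y}\ \sup\ \|\hat y-y'\|=(\log N)^{-\log_2(1/\lambda)+o(1)},$$
where the supremum is over the systems satisfying Assumptions II.1 and II.2.

A second example shows that logarithmic rates do not depend on a gap in the input distribution.

*Theorem V.2:* Let $n\ge7$ and $0<\lambda<1$, and let the input law be any law on $[-1,1]$ other than a point mass. There is $\Gamma<\infty$ such that, for all large $N$, every predictor has
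$$\mathbf E\langle|\hat y-y'|\rangle\ge(\log N)^{-\Gamma}$$
for some system satisfying Assumptions II.1 and II.2 with $L=M=2$.

*Proof:* Put $J=\lceil\log_2\log N\rceil$, $\omega_i=4^{-2^i}$ and $T=1/\omega_J$, so that $N/T\to0$. For real $\tau$, let $z_J(\tau)=\omega_J\tau$, and let $z_i(\tau)=e^{\mathrm i\omega_i\tau}$ for $i<J$. Since $\omega_i=\omega_{i-1}^2$,
$$z_{i-1}(\tau+t)-z_{i-1}(\tau)=\zeta^{1/\omega_{i-1}}\big(1-e^{-\mathrm i\omega_{i-1}t}\big), \tag{20}$$
where $\zeta=z_i(\tau+t)$ for $i<J$ and $\zeta=e^{\mathrm iz_J(\tau+t)}$ for $i=J$. For $|t|\le1$, the second factor has modulus at most $\omega_{i-1}$. Hence (20) is a 3-Lipschitz function of $t$ and of the real and imaginary parts of $z_i(\tau+t)$.

Set
$$c_i=\frac14+\frac i{4J},\qquad\alpha_i=\frac{\lambda^n}{16J}\left(\frac{\lambda^n}3\right)^{J-i}.$$
A block now has a parameter $\tau\in[0,T)$ and consists of frames $i=J,\ldots,0$, each of four samples. Let $t$ be the input at the first time of the block. In frame $i$, system $\sigma$ is to output
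$$c_i,\quad\alpha_it,\quad\alpha_i\operatorname{Re}z_i(\tau+\sigma t),\quad\alpha_i\operatorname{Im}z_i(\tau+\sigma t). \tag{21}$$
The disturbance is (21) with $t=0$. The initial outputs are $0,\ldots,0,c_0,0,0,0$.

This prescribes values of $f_\sigma$, of modulus at most $\alpha_J$, on the regressors that occur. They have the following properties.

- At a given position in frame $J$, the value is a fixed multiple of an input coordinate, with coefficient at most $\alpha_J$.
- At a given position in frame $i<J$, the value is a function of the preceding frame, which lies in the regressor because $n\ge7$. By (20), its Lipschitz constant is at most $3\alpha_i/\alpha_{i+1}=\lambda^n$.
- Exactly one of the last four outputs is some $c_i$, and the others have modulus at most $1/8$. Regressors at different positions of a block therefore have output parts at least $1/(4J)$ apart. The prescribed values differ by at most $2\alpha_J\le\lambda^n/(4J)$.

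Thus $f_\sigma$ is well defined and 1-Lipschitz for the metric $\lambda^n|\mathbf y-\tilde{\mathbf y}|+|\mathbf u-\tilde{\mathbf u}|$, where $\mathbf y$ and $\mathbf u$ are the two parts of the regressor. Extend it and truncate to $[-\alpha_J,\alpha_J]$. Assumption II.1 then holds with $L=2$. Two outputs whose last $m$ inputs agree differ by at most $2\alpha_J\lambda^{m-n}\le2\lambda^m$, which is Assumption II.2.

Couple the systems as before, with $\tau^1$ uniform on $[0,T)$ and $\tau^0=\tau^1+t$ modulo $T$. The records coincide if every $\tau^1$ lies in $[1,T-1)$. This event is independent of the inputs, and its probability tends to 1.

On this event, the last two values of $y'$ in a block form the complex number $\alpha_0z_0(\tau^1+t)$ under system 0 and $\alpha_0z_0(\tau^1+t')$ under system 1. Here $t'$ is the primed copy of $t$. These numbers are at least $c\,\alpha_0|t-t'|$ apart, and $\mathbf E|t-t'|>0$. The worst case risk is therefore at least $c\,\alpha_0/J$, which exceeds $(\log N)^{-\Gamma}$ for a suitable $\Gamma$. □

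## VI. Discussion

The results leave several questions open.

- *Input distribution.* Theorem III.2 holds for every input law, but its exponent is proved optimal only for the laws in Theorem V.1. For a uniform input, the exact exponent is unknown. For that input and $n<7$, we have not excluded a polynomial rate.
- *Fixed depth.* For the class and the inputs of Theorem V.1, and for $m\ge2$, the optimal exponent of $1/N$ at depth $m$ lies between $2^{-m-2}$ and $2^{1-m}$. We do not know its value, or how much reachability improves it.
- *Computation.* The method of Section III takes polynomial time, whereas that of Section IV searches a net. A polynomial time method with the rate of Theorem IV.1 would be valuable. Neither method has been tested numerically here.
- *Smoothness and stability together.* Theorem IV.1 concerns a fixed depth. The optimal rate for the entire response of a smooth stable system is open.
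- *Feedback.* The proofs exchange independent input segments. Closed loop data would need a separate analysis.

## VII. Concluding Remarks

An iid input can replace the white noise assumption in the identification of Lipschitz IIR systems with bounded signals, provided that the disturbance does not depend on the input. At a fixed depth the rate is polynomial, and it is nearly parametric for sufficiently smooth systems. For the entire response of an exponentially stable system, the forgetting rate $\lambda$ enters through the exponent $\log_2(1/\lambda)$, which cannot be improved for equiprobable binary inputs. We know of no earlier convergence result for these systems that dispenses with both a parametrization and a noise model.
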